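# Staged Dual Coordinate Descent for Logistic Regression and Maximum Entropy: Polylogarithmic Dependence on the Penalty for Every Fixed Data Set

Claude

*Autonomous unpublished manuscript*

**Abstract** The standard bounds for dual coordinate descent on logistic regression grow like the penalty parameter $C$, or like $\sqrt C$ with acceleration. We show that the cost can instead be controlled by the sensitivity of the optimal weights to perturbations of the margins. For L2-regularized linear models with smooth convex losses, we give a staged coordinate descent method whose expected number of passes is linear in this sensitivity, up to logarithmic factors. For logistic regression and maximum entropy, the number of passes is polylogarithmic in $C$ on every fixed data set. Unmodified dual coordinate descent for logistic regression needs $\Omega(C)$ updates on every non-separable set of nonzero instances. The data-dependent constant can be large, but our bound never exceeds the accelerated one by more than logarithmic factors. We obtain similar bounds for support vector machines and for feasible separable convex programs with bounded variables, including linear programs. All results assume exact arithmetic and exactly solved coordinate sub-problems.

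## 1 Introduction

Given instances $x_i\in\mathbb R^n$ with labels $y_i=\pm1$, $i=1,\dots,l$, logistic regression (LR) minimizes

$$P(w)=\frac12\|w\|^2+C\sum_{i=1}^l\log(1+e^{-y_iw^Tx_i}).$$

With $A=[y_1x_1,\dots,y_lx_l]$, its dual is

$$\min_{\alpha\in[0,C]^l}\ D(\alpha)=\frac12\|A\alpha\|^2+\sum_{i=1}^l\Big(\alpha_i\log\frac{\alpha_i}{C}+(C-\alpha_i)\log\frac{C-\alpha_i}{C}\Big).\tag{1}$$

Yu et al. (2011) minimize (1) one coordinate at a time, and extend their method to maximum entropy (ME). For LR they prove eventual linear convergence through the theory of Luo and Tseng (1992).

Explicit rates came later. Let $R=\max_i\|x_i\|$. Up to logarithms, random sampling needs $1+R^2C$ passes over the data (Shalev-Shwartz and Zhang, 2013). Acceleration lowers this to $1+R\sqrt C$ (Lin et al., 2015; Shalev-Shwartz and Zhang, 2016). The dependence on $C$ can disappear when the data supply enough strong convexity (Wang and Xiao, 2017). However, three instances suffice to make both the primal and the dual ill-conditioned for large $C$; see Section 4.2.

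Two remarks of Yu et al. (2011, Section 6.1) motivate this work. Their dual method lost its advantage on a set with far fewer features than instances, and such sets are typically not separable. They also observe that turning a primal vector into a good dual vector is harder than the reverse. We show that this conversion, carried out in stages, is itself a fast optimization method.

Its cost depends on the Lipschitz constant $K^*$ of the optimal weights with respect to offsets added to the margins. For any smooth convex loss, the method halves the distance to the optimum in an expected

$$\widetilde O(1+RK^*)$$

passes, where $\widetilde O$ hides the logarithms displayed in Theorem 4. Define

$$H(A)=\max\{1/\lambda:\ \lambda\text{ is a positive singular value of a column submatrix of }A\}.\tag{2}$$

For LR we prove $K^*\le\min\{\sqrt C/4,\ H(A)\}$. The bound $K^*\le H(A)$ holds for all smooth convex scalar losses. Thus, up to logarithms, the worst least-squares conditioning of a subset of the instances bounds the cost of training, whatever the loss and the penalty.

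Section 2 sets up a common form for LR and ME and gives the lower bound. Section 3 presents the method and the main theorem. Section 4 applies it to LR, ME, support vector machines (SVM) and linear programs. Related methods are discussed in Section 5, and Section 6 concludes. Proofs are collected in the appendix.

## 2 Dual Coordinate Descent with a Large Penalty

### 2.1 A Common Form

Norms are Euclidean or spectral. We consider

$$P(w)=\frac12\|w\|^2-v^Tw+\phi(A^Tw),\qquad \phi(m)=\sum_{i=1}^l\phi_i(m_i).\tag{3}$$

Here $A=[A_1,\dots,A_l]\ne0$ with $A_i\in\mathbb R^{n\times p}$. Each $\phi_i:\mathbb R^p\to\mathbb R$ is convex and has an $L$-Lipschitz gradient. Let $w^*$ be the minimizer, and put

$$R=\max_i\|A_i\|,\qquad \kappa=1+lLR^2.$$

Then $\nabla P$ is $\kappa$-Lipschitz. The dual objective is

$$D(\alpha)=\frac12\|v+A\alpha\|^2+h(\alpha),\qquad h(\alpha)=\sum_ih_i(\alpha_i),\quad h_i(\alpha_i)=\phi_i^*(-\alpha_i),$$

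and $\min D=-\min P$. Conjugacy gives

$$\alpha=-\nabla\phi(m)\iff -m\in\partial h(\alpha).\tag{4}$$

For $\alpha=-\nabla\phi(A^Tw)$, the Fenchel equality shows that the duality gap is

$$P(w)+D(\alpha)=\frac12\|\nabla P(w)\|^2\le\frac{\kappa^2}{2}\|w-w^*\|^2.\tag{5}$$

LR is the case $p=1$, $v=0$, $L=C/4$.

For ME, let $Y$ be the label set, $f(x_i,y)$ the feature vectors, $\tilde{\mathcal P}$ the empirical distribution and $\tilde f$ the empirical feature mean. Multiply the objective of Yu et al. (2011) by its penalty parameter $C=\sigma^2$. This gives (3) with

$$A_i=[f(x_i,y)]_{y\in Y},\quad v=C\tilde f,\quad \phi_i(t)=C\tilde{\mathcal P}(x_i)\log\sum_ye^{t_y},\quad L=C.$$

Our $\alpha$ is $-C$ times theirs.

A *block update* uses a constant number of products with $A_i$ and $A_i^T$, and one minimization of $h_i$ plus an isotropic quadratic. A *pass* is $l$ block updates. We also charge one pass for a product with $A$ or $A^T$, or for an evaluation of $\nabla\phi$.

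### 2.2 Why the Unmodified Method Is Slow

On non-separable data, some dual variables must grow to order $C$. The quadratic term prevents them from doing so in a few long steps.

**Theorem 1** *Consider LR with nonzero instances, and suppose that no $w$ has $y_iw^Tx_i>0$ for all $i$. Let $C\ge\max\{50l^2,2lR^2\}$. Starting in $[0,1]^l$, apply $t$ exact coordinate minimizations to (1), in any order. If the resulting point satisfies $D(\alpha)-\min D\le C/4$, then*

$$t\ge\frac{C\min_i\|x_i\|^2}{5000\,l^3}.$$

Appendix A.1 gives the proof. The initial point of Yu et al. (2011) is covered, and so are random, greedy and adaptive orders.

## 3 A Staged Dual Coordinate Descent Method

### 3.1 Sensitivity of the Solution

Add an offset $s$ to the margins:

$$P_s(w)=\frac12\|w\|^2-v^Tw+\phi(A^Tw+s).$$

Let $w(s,e)$ be the unique solution of $\nabla P_s(w)=e$. We define the *sensitivity* by

$$K^*=\sup_{e,\ s\ne s'}\frac{\|w(s,e)-w(s',e)\|}{\|s-s'\|}.$$

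Write $u(s)=w(s,0)$ for the minimizer of $P_s$. Every $K\ge K^*$ satisfies

$$\|u(s)-u(s')\|\le K\|s-s'\|.\tag{6}$$

The same constant bounds how far the dual variables must move to correct a primal residual.

**Theorem 2** *If $K\ge K^*$, then for all $w,w',s$,*

$$\|\nabla\phi(A^Tw+s)-\nabla\phi(A^Tw'+s)\|\le K\|\nabla P_s(w)-\nabla P_s(w')\|.\tag{7}$$

The next result bounds $K^*$. We set $H(0)=0$.

**Theorem 3**

*(a) For every problem (3), $K^*\le\sqrt L/2$.*

*(b) If $p=1$, then*

$$K^*\le\max_\lambda\frac{L\lambda}{1+L\lambda^2}\le H(A),$$

*where $\lambda$ ranges over the singular values of the column submatrices of $A$.*

*(c) For ME, $K^*\le\sqrt{|Y|}\,H(\tilde A)$, where $\tilde A$ has the columns $f(x_i,y)-f(x_i,y')$ for all $i$ and $y<y'$.*

These theorems are proved in Appendices A.2 and A.3. Note that $K^*$ does not bound the response of $\alpha$ to $s$, which can be of order $C$. Our method is arranged so that this response never enters the analysis.

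### 3.2 Solving the Sub-problem

Optimality consists of two equations,

$$\alpha=-\nabla\phi(A^Tw)\qquad\text{and}\qquad w=v+A\alpha.$$

Ordinary dual coordinate descent maintains the second. We begin by enforcing the first, and then repair the second in stages.

The state is a triple $(w,\alpha,m)$ with $\alpha=-\nabla\phi(m)$. Its two residuals are

$$s=m-A^Tw,\qquad e=w-v-A\alpha=\nabla P_s(w).$$

A stage has parameters $\nu,\mu>0$. With $\tau=1+\nu$, it approximately minimizes

$$G(z)=\big[h(\alpha+z)-h(\alpha)+m^Tz\big]+\frac\mu2\|z\|^2+\frac1{2\tau}\|Az-e\|^2.\tag{8}$$

By (4), the bracket is nonnegative. A large $\tau$ permits long coordinate steps. Because the bracket uses the stored margins $m$, the stage makes no attempt to remove the current offset $s$.

To update block $i$ at the current $z$, compute

$$a_i=\frac{\|A_i\|^2}{\tau}+\mu,\qquad c_i=m_i+\mu z_i+\frac1\tau A_i^T(Az-e),$$

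and solve

$$\delta_i=\arg\min_\delta\ h_i(\alpha_i+z_i+\delta)+c_i^T\delta+\frac{a_i}2\|\delta\|^2.\tag{9}$$

Then set $z_i\leftarrow z_i+\delta_i$ and $m_i'=c_i+a_i\delta_i$, and update the stored vector $Az-e$. For LR and ME, (9) has the form of sub-problems (18) and (42) of Yu et al. (2011), so their solvers apply.

A *sweep* updates every block once, in any order. After a sweep, put

$$\alpha'=\alpha+z,\qquad w'=w+\frac{Az-e}{\tau},\qquad s'=m'-A^Tw'.\tag{10}$$

Optimality in (9) and (4) give $\alpha'=-\nabla\phi(m')$. Hence $(w',\alpha',m')$ is a valid state, and its residual is

$$e'=e+(w'-w)-Az=\nu(w-w').\tag{11}$$

We accept this state if

$$\|s'-s\|\le2\mu K\|e\|.\tag{12}$$

### 3.3 The Overall Procedure

Given $K>0$, define

$$J=\lceil\log_2\kappa\rceil+4,\qquad \eta=\frac1{8\sqrt J},\qquad \rho=\frac{4R^2K^2}{\eta},\qquad \gamma=\Big(\frac{\eta}{8l(1+RK)}\Big)^2.$$

---

**Algorithm 1** One round of staged dual coordinate descent

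1. Given $w$, set $m=A^Tw$ and $\alpha=-\nabla\phi(m)$.
2. For $j=1,\dots,J$:
   - Set $\nu=\nu_j=2^{J-4-j}$ and $\mu=\eta/(4K^2\nu)$, and form (8).
   - Use one of the following variants.
     - **S.** Start at $z=0$ and repeat sweeps until (12) holds.
     - **A.** Start at $z=0$, run $\lceil l\sqrt{1+\rho}\,\log(4/\gamma)\rceil$ steps of APCG, and do one sweep. Repeat this trial independently until (12) holds.
   - Replace $(w,\alpha,m)$ by $(w',\alpha',m')$.
3. Return $w$.

---

APCG is the accelerated coordinate method of Lin et al. (2015). In its efficient implementation, each step costs one block update. Both variants store only a constant number of primal and dual vectors.

The product $\mu\nu$ is the same in every stage. Consequently, all stages share one bound on their condition numbers, although their step lengths differ greatly.

**Theorem 4 (Main theorem)** *Consider (3), and let $K>0$ satisfy $K\ge K^*$. From any $w$, Algorithm 1 returns a point $w^+$ with*

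$$\|w^+-w^*\|\le\tfrac12\|w-w^*\|.$$

*Let $\Lambda=\log(lJ(1+RK))$. Variant A terminates almost surely, and its expected number of passes is*

$$O\big((J+RKJ^{5/4})\Lambda\big).$$

*Variant S needs $O\big((J+l^2R^2K^2J^{3/2})\Lambda\big)$ passes, for any orders of the sweeps. The implied constants are absolute.*

Appendices A.4 and A.5 contain the proof. Repeating the round gives linear convergence, and (5) supplies a dual solution with a certified gap.

Variant A does not require knowledge of $K^*$. The number of rounds needed for a target gap is computable from (5) and $\|w-w^*\|\le\|\nabla P(w)\|$. Try $K=2^t/R$ for $t=0,1,\dots$, abort each run at four times its expected-cost bound, and stop when the gap is small enough. Once $K\ge K^*$, each run succeeds with probability at least $3/4$. The budgets grow like $2^t$ times a linear function of $t$. The expected total is therefore within a constant factor of the bound for $K=\max\{K^*,1/R\}$.

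## 4 Applications

### 4.1 Logistic Regression and Maximum Entropy

**Theorem 5** *Fix an LR data set with $A\ne0$, or an ME data set with $\tilde A\ne0$. Take $K=H(A)$ or $K=\sqrt{|Y|}\,H(\tilde A)$, respectively. Let $C\ge16$ and $0<\epsilon\le1$. Starting from $w=0$, repeated rounds of variant A reach a duality gap of at most $\epsilon$ in*

$$O\big((\log C)^{5/4}\,\log\log C\,\log(C/\epsilon)\big)$$

*expected passes. Variant S satisfies the same bound deterministically, with $3/2$ in place of $5/4$. The implied constants depend only on the data.*

Indeed, $J=O(\log C)$ and $\|w^*\|^2\le2P(0)=O(C)$. By (5), $O(\log(C/\epsilon))$ rounds suffice, and Theorems 3 and 4 give the result.

No separability assumption is made. Compared with Theorem 1, the dependence on $C$ improves exponentially, even for the variant without momentum.

### 4.2 Final Convergence: Primal or Dual?

The constant $H(A)$ accounts for every subset of the instances. Near the solution, only one matrix matters. Suppose $\phi$ is twice continuously differentiable, and let

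$$W=\nabla^2\phi(A^Tw^*),\qquad K_0=\|(I+AWA^T)^{-1}AW\|.$$

**Theorem 6** *For every $K>K_0$, the conclusions of Theorem 4 hold for all starting points in some neighborhood of $w^*$. This neighborhood may depend on $K$ and on the loss. For LR,*

$$K_0^2\le\min\Big\{\frac{\|W\|}{\lambda_{\min}(\nabla^2P(w^*))},\ \frac1{\lambda_{\min}(\nabla^2D(\alpha^*))}\Big\},\tag{13}$$

*where $\alpha^*$ is the dual optimum. Also, for any partition of the LR instances into sets $S$ and $T$ with $A_S\ne0$,*

$$K_0\le\|W_T\|^{1/2}+\big(1+\|A_TW_T^{1/2}\|\big)\frac{\|W_S\|^{1/2}}{\lambda^+(A_SW_S^{1/2})},\tag{14}$$

*where $\lambda^+$ denotes the smallest positive singular value.*

See Appendix A.6. The two terms in (13) are the local versions of the quantities that govern accelerated primal and dual methods. Up to logarithms, one algorithm attains the smaller of the two.

The last fraction in (14) is unchanged when all weights in $S$ are multiplied by a common factor. Thus a group of instances with curvature of order $C$ need not cause slow convergence, even if it does not span the feature space.

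For example, let $A$ have columns $(1,0)^T$, $(-1,0)^T$ and $(0,1)^T$. This describes one pair with conflicting labels and one separable instance. Then $w^*=(0,t)$ with $t=C/(1+e^t)$, so $t\le\log C$ for $C\ge3$. The two terms in (13) are at least $C/(4+4\log C)$ and $C/4$. In contrast, $K^*\le H(A)=1$ for every $C$.

### 4.3 SVM and Separable Convex Programs

With $K=H(A)$, the smoothness constant enters Theorem 4 only through logarithms. We can therefore treat nonsmooth losses by smoothing them.

Let $p=1$ and $H=H(A)$. Let $g(\alpha)=\sum_ig_i(\alpha_i)$ be convex and continuous on a compact box $\mathcal B$. Suppose $\|\alpha\|\le U$ on $\mathcal B$, with $U>0$.

**Theorem 7**

*(a) The problem $\min_{\alpha\in\mathcal B}\frac12\|v+A\alpha\|^2+g(\alpha)$ can be solved to duality gap $\epsilon>0$ in*

$$O\big(RH\,\Gamma^{9/4}\log(lRH\Gamma)\big),\qquad \Gamma=\log\Big(16+\frac{lR^2U^2}{\epsilon}\Big),\tag{15}$$

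*expected passes. The bound does not depend on $g$.*

*(b) Suppose that $\min\{g(\alpha):A\alpha=b,\ \alpha\in\mathcal B\}$ is feasible, with value $g^*$. Let $F\ge\max_{\mathcal B}g-\min_{\mathcal B}g$ and $\epsilon,\delta>0$. A point $\alpha\in\mathcal B$ with*

$$g(\alpha)\le g^*+\epsilon,\qquad \|A\alpha-b\|\le\delta$$

*can be found within the bound (15), with $\epsilon$ in $\Gamma$ replaced by $\epsilon\delta^2/(2F+2\epsilon)$.*

Appendix A.7 gives the reduction. The SVM dual is part (a) with $v=0$, $g_i(\alpha_i)=-\alpha_i$ and $\mathcal B=[0,C]^l$. Linear programs with bounded variables are included in part (b).

The constant $H$ is small for some structured matrices. Suppose that the inverse of every nonsingular square submatrix of $A$ has entries of magnitude at most $\chi$. A column submatrix of rank $k$ contains a nonsingular $k\times k$ submatrix, so its $k$th singular value is at least $1/(k\chi)$. Hence

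$$H\le n\chi.\tag{16}$$

For totally unimodular matrices, $\chi=1$. In particular, $\widetilde O(n)$ passes suffice for LR on pairwise comparisons of $n$ items, where $A$ is an incidence matrix.

## 5 Related Methods

**Error bounds.** Global rates for unmodified descent methods on SVM duals are studied by Wang and Lin (2014) and by Gladin and Ibodova (2026). For linear programs, Applegate et al. (2023) obtain linear rates from the sharpness of the whole optimality system. That constant depends on the costs and the right-hand side as well as on $A$. We use only the two cross responses (6) and (7).

**Bounds that depend only on the matrix.** The boundedness of weighted pseudoinverses, which underlies Theorem 3(b), is due to Stewart (1989) and Todd (1990), among others. Vavasis and Ye (1996) use it in an interior-point method. Hochbaum and Shanthikumar (1990) use proximity and scaling to reduce separable convex programs to linear programs.

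The closest first-order result that we know is by Cole et al. (2024). For linear programs with bounded variables, their iteration bound is polynomial in the dimensions, cubic in a circuit imbalance measure of $[A,-I]$, and polylogarithmic in the accuracy. That measure is a valid $\chi$ in (16). Theorem 7 is therefore linear in it, up to logarithms, and it permits any separable convex objective. Their method also detects infeasibility, which we do not consider.

**Proximal and scaling methods.** A stage is a step of the proximal method of multipliers (Rockafellar, 1976), applied to a problem with shifted margins. Proximal terms have been combined with dual coordinate descent by Frostig et al. (2015) and Shalev-Shwartz and Zhang (2016). The term $\mu\|z\|^2/2$ is the regularization that Nesterov (2012) uses to obtain small gradients. Repairing feasibility at decreasing scales, while tolerating a small change of costs, follows the ideas of double scaling (Ahuja et al., 1992) and of Cole et al. (2024). Kelner et al. (2022) obtain polylogarithmic dependence on the overall condition number for objectives made of a fixed number of orthogonal, well-conditioned components. We assume no such decomposition.

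**Lower bounds.** With all variables in one block, Theorem 4 uses $\widetilde O(1+\|A\|K^*)$ matrix-vector products and proximal steps per halving. For bilinear saddle problems, Zhang et al. (2022) prove that deterministic proximal span methods need $\Omega(\sqrt{1+L\|A\|^2}\,\log(1/\epsilon))$ iterations in the worst case, in our notation. Since $K^*\le\sqrt L/2$, no method in their class can achieve a smaller power of $\|A\|K^*$, even with additional polylogarithmic factors in $\kappa$.

## 6 Discussion and Conclusions

A large penalty can make both the primal and the dual ill-conditioned while the weights remain insensitive to perturbations of the margins. We have shown that this insensitivity is enough for fast coordinate descent. The method uses the same kind of sub-problem as Yu et al. (2011), and on every fixed data set its dependence on $C$ is polylogarithmic. Interior-point methods obtain a comparable dependence by solving linear systems. Our bound uses block updates only, and the dimensions enter it only through $RK^*$ and logarithms.

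Several limitations remain. The constant $H(A)$ can be exponentially large in the dimensions, in which case the global guarantee may be no better than the accelerated one. We have not analyzed rounding errors or run experiments. We also do not know whether the factor $J^{5/4}$ can be removed.

## A Appendix

### A.1 Proof of Theorem 1

Every $w$ has a nonpositive margin, so $\min D=-\min P\le-C\log2$. The final point therefore has $D(\alpha)\le-0.4C$.

For $q\in[0,1]$, the binary entropy is at most $q\log(1/q)+q\le2\sqrt q$. Hence

$$0.4C\le-h(\alpha)\le2\sum_i\sqrt{C\alpha_i}\le2\sqrt{Cl\|\alpha\|_1}.$$

This gives $\|\alpha\|_1\ge C/(25l)$. If $\delta_1,\dots,\delta_t$ are the coordinate steps, then

$$\sum_k|\delta_k|\ge\frac{C}{25l}-l\ge\frac C{50l}.$$

Put $r=\min_i\|x_i\|$. By strong convexity along a coordinate, step $k$ decreases $D$ by at least $r^2\delta_k^2/2$. The total decrease is at most $l^2R^2/2+Cl\log2\le Cl$. The Cauchy–Schwarz inequality now gives $(C/(50l))^2\le2tCl/r^2$. ∎

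### A.2 Proof of Theorem 2

Let $V(s,e)=\min_w\{P_s(w)-e^Tw\}$. Since $P_s$ is strongly convex, $V$ is continuously differentiable in $e$, with gradient $-w(s,e)$.

The function $V(\cdot,e)$ is convex, because it is a partial minimum of a jointly convex function. At $s$, it is touched from above by the differentiable function $s'\mapsto P_{s'}(w(s,e))-e^Tw(s,e)$. It is therefore differentiable, with

$$\nabla_sV(s,e)=\nabla\phi(A^Tw(s,e)+s).$$

For fixed $e,e'$,

$$V(s,e)-V(s,e')=-\int_0^1w\big(s,e'+t(e-e')\big)^T(e-e')\,dt.$$

The right side is $K\|e-e'\|$-Lipschitz in $s$. Thus $\|\nabla_sV(s,e)-\nabla_sV(s,e')\|\le K\|e-e'\|$. Taking $e=\nabla P_s(w)$ and $e'=\nabla P_s(w')$ gives (7). ∎

### A.3 Proof of Theorem 3

Compare two solutions with the same $e$. Let $\Delta w$, $\Delta s$ and $\Delta g$ be the differences of their weights, offsets and loss gradients. Then $\Delta w=-A\Delta g$.

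(a) Cocoercivity of $\nabla\phi$ gives

$$\|\Delta g\|^2/L\le\Delta g^T(A^T\Delta w+\Delta s)=-\|\Delta w\|^2+\Delta g^T\Delta s.$$

Maximizing over $\Delta g$ yields $\|\Delta w\|^2\le L\|\Delta s\|^2/4$.

(b) For a positive semidefinite matrix $Z$, write

$$X(Z)=(I+AZA^T)^{-1}AZ.$$

The secant slopes of the functions $\phi_i'$ form a diagonal matrix $Z$ with entries in $[0,L]$ and $\Delta g=Z(A^T\Delta w+\Delta s)$. Hence $\Delta w=-X(Z)\Delta s$.

Fix a vector $b$ and vary only $Z_{ii}=t$. Let $x(t)=X(Z)b$, and let $M=I+AZA^T$ at $t=0$. The Sherman–Morrison formula gives

$$x(t)=x(0)+\frac{t}{1+tA_i^TM^{-1}A_i}\big(b_i-A_i^Tx(0)\big)M^{-1}A_i.$$

Thus $x(t)$ lies on the segment from $x(0)$ to $x(L)$, and its norm is largest at an endpoint. Treating each coordinate in turn, we may assume that every $Z_{ii}$ is $0$ or $L$.

Let $S=\{i:Z_{ii}=L\}$. The nonzero singular values of $X(Z)$ are $L\lambda/(1+L\lambda^2)$, where $\lambda$ is a positive singular value of $A_S$. Each is at most $1/\lambda$. In particular, $\|X(Z)\|\le H(A)$ for every nonnegative diagonal $Z$.

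(c) If $q$ is the softmax vector and $\mathbf e_y$ are the unit vectors, the Hessian of log-sum-exp is

$$\sum_{y<y'}q_yq_{y'}(\mathbf e_y-\mathbf e_{y'})(\mathbf e_y-\mathbf e_{y'})^T.$$

Let $B$ be block diagonal, with each block the incidence matrix of the complete graph on $Y$. Then $AB=\tilde A$ and $\|B\|\le\sqrt{|Y|}$. Averaging the Hessian along a segment gives $\Delta g=BZB^T(A^T\Delta w+\Delta s)$ for a nonnegative diagonal $Z$. Therefore

$$\Delta w=-(I+\tilde AZ\tilde A^T)^{-1}\tilde AZ\,B^T\Delta s.$$

The last conclusion of (b), applied to $\tilde A$, completes the proof. ∎

### A.4 Proof of Theorem 4: Contraction

Let $w_j,s_j,e_j$ be the quantities after stage $j$. Initially $w_0=w$, $s_0=0$ and $e_0=\nabla P(w)$. Put $\nu_0=2^{J-4}\ge\kappa$, and define

$$u_j=u(s_j),\qquad d_j=\|w_j-u_j\|,\qquad b_j=\|e_j\|/\nu_j.$$

Then $d_0=\|w-w^*\|$ and $b_0\le d_0$. By (11), $b_j=\|w_j-w_{j-1}\|$ for $j\ge1$.

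Here and in Appendix A.5, we use (6) and (7) only for

$$\|s\|,\|s'\|\le d_0/K\quad\text{and weights within distance }2d_0\text{ of }w^*.\tag{17}$$

Since $\nu_{j-1}=2\nu_j$, the test (12) reads

$$K\|s_j-s_{j-1}\|\le\eta b_{j-1}.\tag{18}$$

Let $q=1+2\eta^2=1+1/(32J)$, and set

$$E_j=d_j^2+\tfrac12b_j^2,\qquad T_j=E_j+\tfrac12\sum_{k=1}^jb_k^2.$$

We prove by induction over the completed stages that

$$T_j\le1.5\,q^jd_0^2\le1.55\,d_0^2,\qquad K\|s_j\|\le0.26\,d_0.\tag{19}$$

The numerical bound uses $q^J\le\exp(1/32)$. Both claims hold for $j=0$.

Assume that they hold through $j-1$. Then $\sum_{k=0}^{j-1}b_k^2\le4.1d_0^2$. By (18),

$$K\|s_j\|\le\eta\sum_{k=0}^{j-1}b_k\le\eta\sqrt{4.1J}\,d_0\le0.26\,d_0.$$

Thus (6) applies to $s_j$ and $s_{j-1}$, and it gives $\|u_j-u_{j-1}\|\le\eta b_{j-1}$.

Strong convexity of $P_{s_j}$ implies $e_j^T(w_j-u_j)\ge d_j^2$. Using $e_j=\nu_j(w_{j-1}-w_j)$, we obtain

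$$\Big(1+\frac2{\nu_j}\Big)d_j^2+b_j^2\le\|w_{j-1}-u_j\|^2\le(d_{j-1}+\eta b_{j-1})^2\le qE_{j-1}.\tag{20}$$

The last step is the Cauchy–Schwarz inequality. It follows that $E_j+b_j^2/2\le qE_{j-1}$, and so $T_j\le qT_{j-1}$. This proves (19).

Finally, $\nu_J=1/16$, so (19) and (20) give $33d_J^2\le1.55d_0^2$. Consequently,

$$\|w_J-w^*\|\le d_J+K\|s_J\|\le(0.22+0.26)d_0\le d_0/2.\qquad∎$$

### A.5 Proof of Theorem 4: Cost of a Stage

Consider a stage that starts from $(w,\alpha,m)$, with residuals $s$ and $e$. The bounds (19) hold for this state. Let $z^*$ minimize $G$, and write $G^*=G(z^*)\ge0$. We will use

$$G(0)=\frac{\|e\|^2}{2\tau},\qquad \mu\tau\ge\frac{\eta}{4K^2},\qquad \frac{R^2}{\mu\tau}\le\rho.$$

**Step 1: the minimizer satisfies $\|z^*\|\le K\|e\|$.** Define

$$\bar w=\arg\min_x\Big\{P_s(x)+\frac\nu2\|x-w\|^2\Big\},\qquad \bar e=\nabla P_s(\bar w)=\nu(w-\bar w).$$

Put $\bar m=A^T\bar w+s$ and $\bar z=-\nabla\phi(\bar m)-\alpha$.

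The proximal map is nonexpansive and fixes $u(s)$. By (19) and (6), both $w$ and $\bar w$ lie within $(1.25+0.26)d_0$ of $w^*$, so (17) holds.

Monotonicity of $\nabla P_s$ gives $(e-\bar e)^T\bar e\ge0$, and hence $\|e-\bar e\|\le\|e\|$. By (7), $\|\bar z\|\le K\|e\|$.

Next, the identity $\bar e-e=\bar w-w-A\bar z$ implies $A\bar z-e=\tau(\bar w-w)$. By (4), the function $G_0(z)=G(z)-\mu\|z\|^2/2$ has the subgradient

$$-\bar m+m+A^T(\bar w-w)=0$$

at $\bar z$. Thus $\bar z$ minimizes $G_0$. Combining $G(z^*)\le G(\bar z)$ with $G_0(\bar z)\le G_0(z^*)$ gives $\|z^*\|\le\|\bar z\|\le K\|e\|$.

**Step 2: the effect of a sweep.** Let a sweep lead from $z^-$ to $z$, with block steps $\delta_i$. The vector

$$\xi=-m'+m+\mu z+\frac1\tau A^T(Az-e)$$

belongs to $\partial G(z)$. By (10),

$$s'-s=\mu z-\xi.\tag{21}$$

Substituting the definition of $m_i'$ gives

$$\tau\xi_i=(A_i^TA_i-\|A_i\|^2I)\delta_i+A_i^T\sum_{k\text{ after }i}A_k\delta_k.$$

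Hence $\tau\|\xi_i\|\le R\sum_k\|A_k\|\|\delta_k\|$.

Up to a constant, the objective of (9) majorizes $G$ along block $i$ and agrees with it at $\delta=0$. It is $a_i$-strongly convex, so the update decreases $G$ by at least $\|A_i\|^2\|\delta_i\|^2/(2\tau)$. The Cauchy–Schwarz inequality now yields

$$\|\xi\|^2\le\frac{2l^2R^2}{\tau}\big(G(z^-)-G(z)\big).\tag{22}$$

**Step 3: the test holds if $G(z^-)-G^*\le\gamma G(0)$.** The sweep does not increase $G$. By $\mu$-strong convexity,

$$\|z-z^*\|^2\le\frac{\gamma\|e\|^2}{\mu\tau}\le\frac{4\gamma K^2\|e\|^2}{\eta}\le\frac{K^2\|e\|^2}{4}.$$

By (22),

$$\|\xi\|\le\frac{lR\sqrt\gamma\,\|e\|}{\tau}\le\frac{\eta\|e\|}{8K\nu}=\frac{\mu K\|e\|}2.$$

These two bounds, Step 1 and (21) give $\|s'-s\|\le2\mu K\|e\|$, which is (12).

**Step 4: variant S.** Strong convexity gives $G(z)-G^*\le\|\xi\|^2/(2\mu)$. Together with (22), this implies

$$G(z)-G^*\le\frac{l^2\rho}{1+l^2\rho}\big(G(z^-)-G^*\big).$$

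The stage therefore ends after $O((1+l^2\rho)\log(1/\gamma))$ sweeps.

**Step 5: variant A.** We use the following guarantee of Lin et al. (2015). Suppose that $G$ is the sum of a closed, convex, block-separable function and a differentiable $\mu$-strongly convex function. Suppose also that each of the $l$ block gradients of the latter is $L_b$-Lipschitz in its own block. Then APCG, started at $z^0\in\operatorname{dom}G$, satisfies

$$\mathbb E\,G(z^k)-G^*\le\Big(1-\frac{\sqrt{\mu/L_b}}{l}\Big)^k\Big(G(z^0)-G^*+\frac\mu2\|z^0-z^*\|^2\Big).$$

We take the bracket in (8) as the separable part, with $L_b=R^2/\tau+\mu$ and $z^0=0$. Then $\mu/L_b\ge1/(1+\rho)$, and the last factor is at most $2G(0)$. After the number of steps in Algorithm 1, the expected error is at most $\gamma G(0)/2$.

By Markov's inequality and Step 3, a trial succeeds with probability at least $1/2$. If $e=0$, the error is zero and the first trial succeeds. The expected cost of a stage is therefore $O(\sqrt{1+\rho}\,\log(1/\gamma))$ passes.

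There are $J$ stages. Since $\rho=32\sqrt J R^2K^2$ and $\log(1/\gamma)=O(\Lambda)$, both cost bounds follow. ∎

### A.6 Proof of Theorem 6

The map $X$ of Appendix A.3 is continuous, and $\|X(W)\|<K$. Choose a ball around $W$ whose positive semidefinite members all satisfy $\|X(Z)\|\le K$. Then choose a ball around $A^Tw^*$ on which $\nabla^2\phi$ takes values in the first ball.

The map $u$ is continuous by Theorem 3(a). For small $d_0$, all margins that occur in (6) and (7) under (17) thus lie in the second ball. Let $Z$ be the average Hessian on the segment between the two margin vectors concerned, so that $\|X(Z)\|\le K$. In the two cases we have, respectively,

$$u(s)-u(s')=-X(Z)(s-s')$$

and

$$\nabla\phi(A^Tw+s)-\nabla\phi(A^Tw'+s)=X(Z)^T\big(\nabla P_s(w)-\nabla P_s(w')\big).$$

Hence (6) and (7) hold under (17), and Appendices A.4 and A.5 apply.

For (13), put $M=I+AWA^T=\nabla^2P(w^*)$. Since $\|M^{-1/2}AW^{1/2}\|\le1$, we have $K_0^2\le\|W\|/\lambda_{\min}(M)$.

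For LR, $N=W^{-1}+A^TA$ equals $\nabla^2D(\alpha^*)$, and $X(W)=AN^{-1}$. Therefore $X(W)^TX(W)\preceq N^{-1}$, which gives the second bound.

For (14), let $B_S=A_SW_S^{1/2}$, $B_T=A_TW_T^{1/2}$ and $M_S=I+B_SB_S^T$. From $M\succeq I$ and $M\succeq B_TB_T^T$ we get $\|M^{-1}B_T\|\le1$. The columns of $X(W)$ indexed by $T$ therefore form a matrix of norm at most $\|W_T\|^{1/2}$. The remaining columns form

$$M^{-1}B_SW_S^{1/2}=(I-M^{-1}B_TB_T^T)\,M_S^{-1}B_S\,W_S^{1/2}.$$

The first factor has norm at most $1+\|B_T\|$, and $\|M_S^{-1}B_S\|\le1/\lambda^+(B_S)$. Adding the bounds for the two groups of columns proves (14). ∎

### A.7 Proof of Theorem 7

(a) Let $h(\alpha)=g(\alpha)+\epsilon\|\alpha\|^2/(2U^2)$ on $\mathcal B$, and $h=+\infty$ elsewhere. Then $\phi(m)=h^*(-m)$ is separable and has an $L$-Lipschitz gradient with $L=U^2/\epsilon$. Thus $\kappa=1+lR^2U^2/\epsilon$ and $J=O(\Gamma)$.

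Run variant A with $K=H$, starting from $w=v$. The initial distance is $\|A\alpha^*\|\le\sqrt l\,RU$. By (5), the duality gap after $k$ rounds is at most $\epsilon/2$ as soon as $4^k\ge\kappa^3$. Hence $O(\Gamma)$ rounds suffice. Since $RH\ge1$, Theorem 4 gives (15).

The added quadratic lies between $0$ and $\epsilon/2$ on $\mathcal B$. Removing it does not increase $D$, and it increases $P$ by at most $\epsilon/2$. The gap of the original problem is therefore at most $\epsilon$.

(b) Let $\theta=\delta^2/(2F+2\epsilon)$. Apply (a) with $v=-b$, the function $\theta g$, and accuracy $\theta\epsilon$. Comparing the output with an optimal feasible point gives

$$\frac12\|A\alpha-b\|^2+\theta g(\alpha)\le\theta g^*+\theta\epsilon.$$

It follows that $g(\alpha)\le g^*+\epsilon$ and $\|A\alpha-b\|^2\le2\theta(F+\epsilon)=\delta^2$. ∎
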